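# A SHORT PROOF OF THE STABILITY OF INTERIOR-POINT STEPS FOR NONDEGENERATE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. J. Wright showed that a path-following method for monotone linear complementarity problems still reduces the complementarity gap rapidly when its steps are computed by Gaussian elimination in floating-point arithmetic. His theorem assumes a small unit roundoff and convergence of the iterates to a unique, strictly complementary, well-conditioned solution. We give a short, self-contained proof under the same assumptions and the same rounding model. Once each component of the step is measured relative to the corresponding component of the iterate, the linear system is well conditioned. A single error estimate then implies, and sharpens, the original blockwise bounds.

**Key words.** linear complementarity, interior-point methods, Gaussian elimination, roundoff error, scaling

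**AMS subject classifications.** 65G50, 65F05, 90C33, 90C51

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, possibly nonsymmetric, and let $q\in\mathbb R^n$. The associated linear complementarity problem asks for $x,y\in\mathbb R^n$ with

$$y=Mx+q,\qquad (x,y)\ge 0,\qquad x^Ty=0. \tag{1}$$

At a point $(x,y)>0$, a primal-dual interior-point method selects $\sigma\in[0,1]$ and defines its step $(u,v)$ by

$$Mu-v=r,\qquad Yu+Xv=\sigma\mu e-XYe. \tag{2}$$

Here $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, $e$ is the vector of ones, $\mu=x^Ty/n$, and $r=y-Mx-q$. With $w=\sigma\mu X^{-1}e-y$, the step is computed from the equivalent equations

$$(M+X^{-1}Y)u=r+w, \tag{3a}$$

$$v=w-X^{-1}Yu. \tag{3b}$$

The condition number of the matrix in (3a) typically tends to infinity as $\mu\to0$. Wright [13] showed that, near a well-conditioned, strictly complementary solution, the computed step $(\hat u,\hat v)$ is nevertheless useful. He bounded its errors block by block [13, Theorems 3.2–3.4]. From these bounds he derived his main result [13, Theorem 4.5], which gives the rate at which the algorithm of [12] reduces $\mu$ in the presence of roundoff.

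We reprove these results by writing (3a) as

$$(MX+Y)(X^{-1}u)=r+w. \tag{4}$$

Near such a solution, $MX+Y$ and its inverse are bounded. The error bounds of Gaussian elimination respect column scaling, and we obtain

$$|\hat u_i-u_i|=O(\epsilon)\,x_i,\qquad |\hat v_i-v_i|=O(\epsilon)\,y_i,\qquad i=1,\dots,n, \tag{5}$$

where $\epsilon$ is the unit roundoff. The scaling appears only in the proof; the computation still uses (3).

This argument replaces the block inversion and Schur complement estimates of [13], the second pass for the small components, and the separate analysis of complete pivoting. We also treat both kinds of step taken by the algorithm with one affine inequality. Section 2 contains the assumptions and two lemmas, Section 3 proves (5), and Section 4 proves the main result, Theorem 4.3. The proofs invoke no result from [13] or from the other references. For numerical illustrations, see [13, Section 5].

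The effect of scaling on Gaussian elimination is a classical subject; see Bauer [2], van der Sluis [9], Skeel [8], and Higham [5]. Our Lemma 2.2 is Wilkinson's error analysis [10] with column weights. Wright also starts from a columnwise backward error, and the expansion in Lemma 4.2 is his. As he reports, Ponceleón [7] had already studied relative errors in the solution components of barrier systems. Our contribution is to use the iterate itself as the scaling throughout this analysis, and to shorten the convergence argument.

Later work treats other formulations. Forsgren, Gill, and Shinnerl [3] study symmetric systems with large diagonal entries, M. H. Wright [11] studies condensed systems in nonlinear programming, and Morini and Simoncini [6] study inexact steps in quadratic programming. S. J. Wright [14] allows dependent constraint gradients, in the range $\mu\gg\epsilon$. He remarks that the nondegenerate case can be handled more simply by comparison with a well-conditioned formulation. Our proof follows that principle, but the choice of formulation matters: a normwise error bound $O(\epsilon)$ does not control components of size $\mu$ when $\mu<\epsilon$, whereas (5) does. Gonzalez-Lima, Wei, and Wolkowicz [4] and Arrizabalaga and Manchester [1] obtain better-behaved matrices by changing the system that is actually solved.

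We use the $\infty$-norm, and $|\cdot|$ acts entrywise. Index sets used as subscripts select subvectors and submatrices. The notation $W=O(\chi)$ means $\|W\|\le C\chi$. The constant $C$ may depend on $n$, the quantities in Assumption 1(b), the growth bound $g$ in (8), and the fixed parameters of the algorithm. It does not depend on $\epsilon$, $\mu$, or the iteration number. We take $\epsilon>0$ below a threshold that depends on the same quantities as $C$.

The rounding model is that of [13]. Each arithmetic operation used to form and solve (3) has relative error at most $\epsilon$, with no underflow or overflow. The data may also be rounded on input. The line search and the update of the iterate are treated as exact.

## 2. Assumptions and Basic Results

Path-following methods keep their iterates in a set

$$\mathcal N(\gamma)=\{(x,y)>0:\ x_iy_i\ge\gamma\mu\ \text{ for all } i\},$$

where $\gamma$ is at least a fixed $\gamma_{\min}>0$. Our assumption on the problem is the one made in [13].

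ASSUMPTION 1.

*(a) The solution $(x^*,y^*)$ of (1) exists, is unique, and satisfies $x^*+y^*>0$. Set $B=\{i:x_i^*>0\}$ and $N=\{i:y_i^*>0\}$.*

*(b) The matrix $M_{BB}$ is nonsingular, and the norms of $M$, $M_{BB}^{-1}$, $(X_B^*)^{\pm1}$, and $(Y_N^*)^{\pm1}$ are of moderate size.*

We say that $(x,y)$ is *near the solution* if it lies in $\mathcal N(\gamma_{\min})$ and within a sufficiently small fixed distance of $(x^*,y^*)$. This distance depends only on the quantities in Assumption 1(b). At such points $x$, $y$, $X_B^{-1}$, and $Y_N^{-1}$ are $O(1)$, as are $q=y^*-Mx^*$ and $r$. Since $\gamma_{\min}\mu\le x_iy_i\le n\mu$, we also have

$$x_N=O(\mu),\qquad y_B=O(\mu),\qquad \mu/x_i=O(y_i),\qquad Y^{-1}w=O(1). \tag{6}$$

The first lemma concerns the exact step.

LEMMA 2.1. *Under Assumption 1, near the solution the matrix $G=MX+Y$ and its inverse are $O(1)$. For every $\sigma\in[0,1]$, system (2) has a unique solution, and*

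$$X^{-1}u=O(1),\qquad Y^{-1}v=O(1),\qquad (u,v)=O(\mu+\|r\|). \tag{7}$$

*Proof.* At the solution, $G$ equals

$$\begin{bmatrix}M_{BB}X_B^*&0\\ M_{NB}X_B^*&Y_N^*\end{bmatrix}.$$

This matrix and its inverse are $O(1)$, so the same holds nearby. Equation (4) and the identity $Y^{-1}v=Y^{-1}w-X^{-1}u$ now give existence, uniqueness, and the first two bounds.

For the third bound, put

$$z=(X+Y)^{-1}(\sigma\mu e-XYe)=O(\mu),\qquad s=G^{-1}(r+z-Mz)=O(\mu+\|r\|).$$

Substitution in (2) shows that $(u,v)=(z+Xs,\ z-Ys)$. ∎

Next consider Gaussian elimination with partial or complete pivoting, applied to a stored matrix $\tilde A$. Let $L$ and $U$ be the computed factors. As in [13], we measure growth by columns: with $\tilde A$ arranged in pivot order, $g$ is a bound for which

$$\max_i|U_{ij}|\le g\max_i|\tilde A_{ij}|,\qquad j=1,\dots,n. \tag{8}$$

Up to rounding, an elimination step at most doubles the largest entry of a column. Thus $g=2^n$ is always valid for small $\epsilon$, and smaller growth gives smaller constants.

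LEMMA 2.2. *Let $X$ be a positive diagonal matrix, and suppose that $AX$, $(AX)^{-1}$, and $b$ are $O(1)$. Apply Gaussian elimination with partial or complete pivoting to stored data $\tilde A,\tilde b$ satisfying*

$$(\tilde A-A)X=O(\epsilon),\qquad \tilde b-b=O(\epsilon).$$

*Then no pivot vanishes, and the computed solution $\hat u$ satisfies $X^{-1}(\hat u-A^{-1}b)=O(\epsilon)$.*

*Proof.* Perform the interchanges in advance, permuting the diagonal of $X$ along with the columns. Let $f$ be the computed result of forward substitution. Each computed entry $\xi$ of $L$, $U$, $f$, or $\hat u$ comes from an expression $(a-\sum_j l_jm_j)/d$ with fewer than $n$ products. For any order of summation, the rounding model gives

$$\Big|a-\sum_j l_jm_j-d\xi\Big|\le O(\epsilon)\Big(|a|+\sum_j|l_jm_j|\Big).$$

For the factorization, this says

$$|\tilde A-LU|\le O(\epsilon)\big(|\tilde A|+|L||U|\big).$$

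This bound would also hold if a pivot vanished, since the entries below it would be zero and we could take zero multipliers. Pivoting gives $L=O(1)$, and (8) gives $UX=O(1)$. Multiplying on the right by $X$, we find

$$LUX=AX+O(\epsilon). \tag{9}$$

The right-hand side is nonsingular, so no pivot vanishes.

Put $p=X^{-1}\hat u$. Since $|U||\hat u|=|UX||p|$, the scalar bound applied to the two substitutions yields

$$b=Lf+O(\epsilon)(1+\|f\|),\qquad f=UXp+O(\epsilon)(\|f\|+\|p\|).$$

The second relation implies $f=O(\|p\|)$. Combining both relations with (9), we get $b=AXp+O(\epsilon)(1+\|p\|)$, and hence

$$p-(AX)^{-1}b=O(\epsilon)(1+\|p\|).$$

For small $\epsilon$ this forces $p=O(1)$, so the right-hand side is $O(\epsilon)$. ∎

## 3. Error Bounds for the Steps

From now on, $\hat u$ is computed from (3a) by Gaussian elimination with partial or complete pivoting. The vector $\hat v$ is computed from (3b), with $\hat u$ in place of $u$ and with any order of evaluation. The results of this section do not depend on how $(x,y)$ was generated.

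THEOREM 3.1. *Suppose that Assumption 1 holds, that $(x,y)$ is near the solution, and that $\sigma\in[0,1]$. Then*

$$X^{-1}(\hat u-u)=O(\epsilon),\qquad Y^{-1}(\hat v-v)=O(\epsilon).$$

*Proof.* Let $A=M+X^{-1}Y$ and $b=r+w$, so that $AX=G$ and $b=O(1)$. As a sum of positive terms, $\mu$ is computed with relative error $O(\epsilon)$. Each entry of $A$, $b$, and $\hat v$ is a sum of products and quotients. Its evaluation error is therefore $O(\epsilon)$ times the sum of the absolute values of its terms.

For $A_{ij}$, this sum multiplied by $x_j$ is at most $|M_{ij}|x_j+y_j=O(1)$. For $b_i$, the terms are $y_i$, $M_{ij}x_j$, $q_i$, and $\sigma\mu/x_i$, all of which are $O(1)$ by (6). Lemmas 2.1 and 2.2 give the first estimate.

In particular, $\hat u_i/x_i=O(1)$ by (7). The three terms $\sigma\mu/x_i$, $y_i$, and $y_i\hat u_i/x_i$ of $\hat v_i$ are thus $O(y_i)$, and

$$\hat v_i-v_i=-y_i\,\frac{\hat u_i-u_i}{x_i}+O(\epsilon y_i)=O(\epsilon y_i).\qquad ∎$$

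The blockwise bounds follow on inserting the sizes of $x_i$ and $y_i$.

COROLLARY 3.2. *Under the hypotheses of Theorem 3.1,*

$$(\hat u_B-u_B,\ \hat v_N-v_N)=O(\epsilon),\qquad (\hat u_N-u_N,\ \hat v_B-v_B)=O(\mu\epsilon), \tag{10}$$

$$(\hat u_B,\hat v_N)=O(\mu+\|r\|+\epsilon),\qquad (\hat u_N,\hat v_B)=O(\mu). \tag{11}$$

*The ratios $u_i/x_i$ for $i\in N$ and $v_i/y_i$ for $i\in B$ equal $-1+O(\sigma+\mu+\|r\|)$. The corresponding ratios for the computed step differ from them by $O(\epsilon)$.*

*Proof.* Combine Theorem 3.1 with (6) and (7). For the ratios, use also the second equation in (2), which gives $u_i/x_i+v_i/y_i=-1+O(\sigma)$. ∎

In the framework of [13], where $r=O(\mu)$, this corollary contains Theorems 3.2–3.4 of that paper. The bounds (10) improve on the estimates $O(\mu+\epsilon)$ and $O(\mu(\mu+\epsilon))$ given there.

## 4. Effect of Roundoff Error on Local Convergence

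We recall the algorithm of [12] in the form analyzed in [13]. Its parameters satisfy

$$0<\gamma_{\min}<\gamma_{\max}<\tfrac12,\qquad 0<\bar\sigma<\tfrac12,\qquad 0<\rho<\bar\gamma<1.$$

Given $(x^k,y^k)$ and values $\sigma_k$, $\beta_k$, $\gamma_{k+1}$, it computes $(\hat u^k,\hat v^k)$ and considers

$$(x(\alpha),y(\alpha))=(x^k,y^k)+\alpha(\hat u^k,\hat v^k),\qquad \mu(\alpha)=x(\alpha)^Ty(\alpha)/n.$$

Call $\bar\alpha\in(0,1]$ *admissible* if every $\alpha\in[0,\bar\alpha]$ satisfies

$$(x(\alpha),y(\alpha))\in\mathcal N(\gamma_{k+1}), \tag{12a}$$

$$\mu(\alpha)\ge(1-\alpha)(1-\beta_k)\mu_k\quad\text{if } r^k\ne0. \tag{12b}$$

The step length $\alpha_k$ minimizes $\mu(\cdot)$ over the admissible values. Accepting the step means setting $(x^{k+1},y^{k+1})=(x(\alpha_k),y(\alpha_k))$.

> **Start** with $(x^0,y^0)\in\mathcal N(\gamma_{\max})$, $\gamma_0=\gamma_{\max}$, and $t_0=1$.
>
> **For** $k=0,1,2,\dots$
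>
> 1. Try a *fast* step, with $\sigma_k=0$, $\beta_k=\bar\gamma^{t_k}$, and $\gamma_{k+1}=\gamma_{\min}+\bar\gamma^{t_k}(\gamma_{\max}-\gamma_{\min})$. If $\mu(\alpha_k)\le\rho\mu_k$, accept it and set $t_{k+1}=t_k+1$.
> 2. Otherwise accept a *safe* step, with $\sigma_k\in[\bar\sigma,\frac12]$, $\beta_k=0$, and $\gamma_{k+1}=\gamma_k$. Set $t_{k+1}=t_k$.

As in [13], the analysis is local and convergence is assumed.

ASSUMPTION 2. *The algorithm produces an infinite sequence of strictly positive iterates converging to $(x^*,y^*)$.*

Fix $k_0$ such that all iterates with $k\ge k_0$ are near the solution. We first check that roundoff does not accumulate in the residual.

LEMMA 4.1. *Under Assumptions 1 and 2, for all $k\ge k_0$,*

$$\|r^k\|\le K\mu_k+O(\epsilon),\qquad\text{where } K=\frac{\|r^{k_0}\|}{\mu_{k_0}}\prod_{t=1}^\infty(1-\bar\gamma^t)^{-1}<\infty.$$

*In particular, $r^k=O(\mu_k+\epsilon)$ for all sufficiently large $k$.*

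*Proof.* By (2) and Theorem 3.1,

$$r^{k+1}=r^k+\alpha_k(\hat v^k-M\hat u^k)=(1-\alpha_k)r^k+\alpha_kO(\epsilon).$$

Let $C$ be the constant in the last term, and put $h_k=\max(\|r^k\|-C\epsilon,\,0)$. Then $h_{k+1}\le(1-\alpha_k)h_k$. If $h_k>0$, condition (12b) applies and gives

$$\frac{h_{k+1}}{\mu_{k+1}}\le\frac1{1-\beta_k}\,\frac{h_k}{\mu_k}.$$

This also holds if $h_k=0$. The nonzero $\beta_k$ of accepted steps are distinct positive powers of $\bar\gamma$, so $h_k\le K\mu_k$. The last assertion follows because $K\mu_k\to0$. ∎

The line search depends on the step through the products $x_i(\alpha)y_i(\alpha)$, which we now expand. We omit the index $k$ where it is clear.

LEMMA 4.2. *Under the hypotheses of Theorem 3.1, there are numbers $\theta_i,\phi_i$, independent of $\alpha$, and a positive $\delta=O(\mu+\|r\|+\epsilon)$ such that, for all $i$,*

$$x_i(\alpha)y_i(\alpha)=(1-\alpha)x_iy_i+\alpha\mu(\sigma+\theta_i+\alpha\phi_i),\qquad |\theta_i|+|\phi_i|\le\delta. \tag{13}$$

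*Proof.* By (2), the identity holds with

$$\mu\theta_i=y_i(\hat u_i-u_i)+x_i(\hat v_i-v_i),\qquad \mu\phi_i=\hat u_i\hat v_i.$$

Theorem 3.1 gives $\mu\theta_i=O(\epsilon x_iy_i)=O(\epsilon\mu)$. By (11), one factor of $\hat u_i\hat v_i$ is $O(\mu)$ and the other is $O(\mu+\|r\|+\epsilon)$. ∎

We can now prove Theorem 4.5 of [13], together with the step length estimates of Theorems 4.3 and 4.4 of that paper.

THEOREM 4.3. *Suppose that Assumptions 1 and 2 hold and that $\epsilon$ is sufficiently small relative to $\bar\sigma$. For every sufficiently large $k$, one of the following holds.*

*(i) The accepted step is fast, and*

$$\mu_{k+1}\le\rho\mu_k,\qquad \mu_{k+1}=O\!\left(\frac{\mu_k+\epsilon}{\bar\gamma^{t_k}}\right)\mu_k.$$

*(ii) The accepted step is safe, its length is $\alpha_k=1$, and*

$$\mu_{k+1}=[\sigma_k+O(\mu_k+\epsilon)]\,\mu_k.$$

*In either case, the fast step tried at iteration $k$ has length at least $[1+O(\mu_k+\epsilon)/\bar\gamma^{t_k}]^{-1}$.*

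*Proof.* By Lemmas 4.1 and 4.2, for large $k$ we have (13) with $\delta=O(\mu_k+\epsilon)$. Since $\mu_k\to0$ and $\epsilon$ is small, we may assume that $\delta\le\bar\sigma/4$. Averaging (13) over $i$ gives

$$\mu(\alpha)=\mu\,[1-\alpha+\alpha(\sigma+\theta+\alpha\phi)],\qquad |\theta|+|\phi|\le\delta. \tag{14}$$

On $[0,1]$ we have $\mu'(\alpha)\le\mu(-1+\sigma+2\delta)<0$. Hence $\alpha_k$ is the largest admissible value.

Let $\tau=\min\{1,\ (\bar\gamma^{-1}-1)(\gamma_{\max}-\gamma_{\min})\}$. By induction, $\gamma_k=\gamma_{\min}+\bar\gamma^{t_k-1}(\gamma_{\max}-\gamma_{\min})$, so $\gamma_k-\gamma_{k+1}\ge\tau\beta$ for both kinds of step. Define

$$\ell(\alpha)=(1-\alpha)\tau\beta+\alpha(\sigma/2-2\delta).$$

Since $x_iy_i\ge\gamma_k\mu$ and $\gamma_{k+1}<1/2$, equations (13) and (14) give, for $\alpha\in[0,1]$,

$$x_i(\alpha)y_i(\alpha)-\gamma_{k+1}\mu(\alpha)\ \ge\ \mu\big[(1-\alpha)(\gamma_k-\gamma_{k+1})+\alpha\big(\sigma-\delta-\gamma_{k+1}(\sigma+\delta)\big)\big]\ \ge\ \mu\,\ell(\alpha), \tag{15a}$$

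$$\mu(\alpha)-(1-\alpha)(1-\beta)\mu\ \ge\ \mu\big[(1-\alpha)\beta+\alpha(\sigma-\delta)\big]\ \ge\ \mu\,\ell(\alpha). \tag{15b}$$

We claim that every $\bar\alpha\in(0,1]$ with $\ell(\bar\alpha)\ge0$ is admissible. The function $\ell$ is affine and $\ell(0)\ge0$, so $\ell\ge0$ on $[0,\bar\alpha]$. In view of (15), only the positivity of $(x(\alpha),y(\alpha))$ on this interval remains to be checked. If $\alpha<1$, then $\mu(\alpha)>0$ by (15b). If $\alpha=1$, then $\sigma\ge4\delta$, and $\mu(1)>0$ by (14). Thus (15a) keeps every product $x_i(\alpha)y_i(\alpha)$ positive, and by continuity neither factor changes sign. This proves the claim.

For a safe step, $\ell(1)\ge\bar\sigma/2-2\delta\ge0$. Therefore $\alpha_k=1$, and (14) gives (ii).

For a fast step, $\sigma=0$ and $\beta=\bar\gamma^{t_k}$. The function $\ell$ vanishes at $\bar\alpha=[1+2\delta/(\tau\beta)]^{-1}$, so $\alpha_k\ge\bar\alpha$. This is the stated bound on the length. By (14) and $\tau\beta\le1$,

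$$\frac{\mu(\alpha_k)}{\mu}\le1-\bar\alpha+\delta\le\frac{3\delta}{\tau\beta}=O\!\left(\frac{\mu_k+\epsilon}{\bar\gamma^{t_k}}\right).$$

If the step is accepted, the remaining inequality in (i) is the acceptance test. ∎

In [13], the bound $r^k=O(\mu_k)$ is carried over from exact arithmetic, which amounts to counting $K$ among the moderate constants. With that convention, Lemma 4.1 gives $\delta=O(\mu_k+\epsilon)$ for all $k\ge k_0$. The conclusions of Theorem 4.3 then hold at every such iteration with $\delta\le\bar\sigma/4$, whether $\mu_k$ is larger or smaller than $\epsilon$.
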